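# Cluster Expansions around a Wrong Belief Propagation Fixed Point: Rigorous Results for Ising and Lee–Yang Tensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) orders too early: on the paramagnetic side of an Ising transition there is a "confusion regime" in which message passing settles on a magnetized fixed point. Cluster expansions built on that fixed point have been expected to fail. We show that they determine the exact answer. For the zero-field Ising network on $\mathbb Z^d$, $d\ge2$, the unmodified expansions of the free energy and the magnetization converge exponentially in a window just past the BP transition. If the sharp truncation is replaced by suitable weights in $[0,1]$, the expansion converges at every temperature where the magnetized fixed point exists, including the critical point. It gives the free energy and all local spin observables of the plus state. Throughout the confusion regime the weights can be chosen to give exponential convergence. This survives small complex perturbations at any fixed bond dimension, and so covers open sets of PEPS. The all-temperature result rests on a Lee–Yang theorem for the variable that counts excited bonds. On arbitrary graphs, the same argument gives an exponentially convergent weighted expansion of the free energy for all networks of bond dimension two and Lee–Yang radius above one. None of these results assumes loop decay.

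## I. Introduction

Contracting a tensor network with loops is hard in general, and belief propagation (BP) is the cheapest approximation in common use. It replaces the environment of each tensor by a product of messages. The loop series [2,3] accounts exactly for what this omits, and the cluster expansion [4] turns that series into local corrections to the free energy.

Midha, Sommers, Tindall and Abanin [1] extended this framework to observables of projected entangled pair states (PEPS). Their convergence theorems, like that of Ref. [4], require *loop decay*: loop weights must fall exponentially, at a rate above a threshold set by the degree of the graph. Loop decay has since been proved for strongly injective PEPS [5], and it remains the basis of the rigorous theory [6].

Ref. [1] also identifies a *confusion regime*. Between the BP transition and the true one, the stable fixed point breaks a symmetry that the state respects. The authors argue that an expansion around this fixed point should diverge, because higher orders cannot make up for a start in the wrong phase. The proposed remedies are to find an unstable symmetric fixed point [1] or to generalize the message passing [7].

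We ask whether the expansion around the wrong fixed point really has lost the answer. For the Ising network on $\mathbb Z^d$ it has not.

- Just past the BP transition, the series converges exponentially as it stands. Its corrections cancel the spurious magnetization exactly (Theorem IV.3).
- Throughout the confusion regime it converges exponentially once each order is multiplied by a weight in $[0,1]$. The same holds for all sufficiently nearby tensors, quantum ones included (Theorem IV.2).
- With such weights it also converges at the critical point and in the ordered phase (Theorem IV.1).

The mechanism is not tied to a lattice. For Lee–Yang networks of bond dimension two, it gives free-energy error bounds on arbitrary graphs with no small parameter (Theorems III.2 and III.3). Our results contradict no theorem of Ref. [1], only the expectation described above.

Several tools come from earlier work. For Ising models, the loop series was studied as a graph polynomial by Watanabe and Fukumizu [8], and Lee–Yang theorems for related subgraph polynomials appear in Ref. [9]. We use Asano contraction [10], in the tensor language of Wong, Bravyi, Gosset and Liu [11]. Summing a series by composing it with a map of the disk is classical, and it underlies Barvinok's interpolation method [12,13]. Our perturbation argument follows the complete analyticity method of Dobrushin and Shlosman [14], with mixing supplied by Ding, Song and Sun [15]. Our walk estimate is related to the bounds of Ref. [16] for real couplings and to the zero-free disk of Patel, Regts and Stam [17]. The contribution is the convergence of BP expansions where loop decay fails. We do not claim faster algorithms for the Ising model.

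Section II recasts the expansion as a Taylor series and defines the weights. Section III treats Lee–Yang networks, Section IV treats the lattice, and Section V lists what remains open. Proofs of the theorems are in the Supplementary Material.

## II. Tensor network expansions

### A. Setup and notation

Let $G=(V,E)$ be a finite graph with $N$ vertices, none isolated, and a tensor $T_v$ at each vertex. The contraction is $\mathcal Z$, and the free energy is $\mathcal F=-\log\mathcal Z$.

Messages $\mu_{v\to w}$ form a *fixed point* if contracting $T_v$ with all incoming messages but one gives a multiple of the remaining outgoing message. On each edge define

$$\mathcal P=\frac{\mu_{w\to v}\otimes\mu_{v\to w}}{\mu_{v\to w}\cdot\mu_{w\to v}},\qquad \mathcal P^\perp=\mathbb 1-\mathcal P .$$

Here the dot is bilinear, and $\mathcal P$ feeds each tensor its incoming message.

A loop $l$ is a connected subgraph without leaves, with $|l|$ edges. Its weight $Z_l$ is the contraction with $\mathcal P^\perp$ on $l$ and $\mathcal P$ elsewhere, divided by the BP value $Z_{\rm BP}$.

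### B. The cluster expansion as a Taylor series

Let $\mathcal Z(z)$ be the contraction with the matrix

$$K_z=\mathcal P+z\mathcal P^\perp=z\,\mathbb 1+(1-z)\mathcal P \tag{1}$$

inserted on every edge. It is a polynomial of degree at most $|E|$, with $\mathcal Z(0)=Z_{\rm BP}$ and $\mathcal Z(1)=\mathcal Z$.

At a fixed point, the insertion replaces $Z_l$ by $z^{|l|}Z_l$. In the notation of Refs. [1,4], therefore,

$$\mathcal F(z):=-\log\mathcal Z(z)=-\log Z_{\rm BP}-\sum_{m\ge1}z^m\sum_{\text{conn. }\mathbf W,\ |\mathbf W|=m}\phi_{\mathbf W}Z_{\mathbf W}. \tag{2}$$

The cluster expansion truncated at order $m$ is the $m$th Taylor polynomial of $\mathcal F(z)$, evaluated at $z=1$. For complex networks, the branch of $\mathcal F$ is fixed by continuation along $[0,1]$.

Inserting an observable on a set $A$ gives a network $\mathcal Z^A$, and we expand $g(z)=\mathcal Z^A(z)/\mathcal Z(z)$. For a single site, the Taylor coefficients of $g$ are the orders of the derivative expansion of Ref. [1]. For larger $A$, our convention is to expand the edges inside $A$ too.

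On a torus, each coefficient of $g$ and of $\mathcal F/N$ is independent of the side length once the torus is large. This defines the expansions of a translation-invariant network on $\mathbb Z^d$.

### C. Soft cutoffs

**Definition II.1** [Soft cutoff]. Let $\psi(w)=\sum_{n\ge1}p_nw^n$ generate a probability law on the positive integers. Let $S_m$ be the sum of $m$ independent samples, with $S_0=0$. For a series $g(z)=\sum_m g_mz^m$, set

$$\widehat g_M=\sum_{m\ge0}c_{M,m}\,g_m,\qquad c_{M,m}=\mathbb E\min\{1,(2-S_m/M)_+\}. \tag{3}$$

The weights lie in $[0,1]$, decrease with $m$, and vanish for $m\ge2M$. So $\widehat g_M$ uses only the usual clusters of order below $2M$. We need two families:

$$\text{power cutoffs: }\ \psi_\alpha(w)=1-(1-w)^\alpha,\qquad \text{logarithmic cutoffs: }\ \psi(w)=\frac{\log(1-pw)}{\log(1-p)},$$

where $\alpha,p\in(0,1)$.

### D. The Ising network

Take spins $s_v=\pm1$, couplings $\beta_e>0$ and fields $h_v\ge0$. On each edge choose vectors $u^e_\pm$ with positive entries and $u^e_s\cdot u^e_{s'}=e^{\beta_ess'}$. The tensors are

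$$T_v=\sum_{s=\pm}e^{h_vs}\bigotimes_{e\ni v}u^e_s. \tag{4}$$

In bond dimension two we take $u^e_+\propto(1,c_e)$ and $u^e_-\propto(c_e,1)$, where $0<c_e<1$ and $2c_e/(1+c_e^2)=e^{-2\beta_e}$.

The message $e^Hu_++e^{-H}u_-$ is said to have *cavity field* $H$. On $\mathbb Z^d$ with coupling $\beta$ and zero field, the uniform fixed points solve

$$H=(2d-1)\operatorname{artanh}(\tanh\beta\,\tanh H). \tag{5}$$

The right side is strictly concave for $H>0$. A positive solution therefore exists exactly when $\beta>\beta_{\rm BP}:=\operatorname{artanh}\frac1{2d-1}$. It is unique and attracting, and it tends to zero as $\beta\downarrow\beta_{\rm BP}$. We call it the *magnetized fixed point*. The confusion regime is $\beta_{\rm BP}<\beta<\beta_c$, where $\beta_c$ is the true critical point.

## III. Lee–Yang networks

### A. A zero-free region

In this section the bond dimension is two. Contracting each leg $e$ of a tensor with $(1,x_e)$ gives a polynomial. Following Ref. [11], the tensor has *Lee–Yang radius* $r$ if this polynomial is nonzero whenever all $|x_e|<r$.

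Up to a constant factor, the Ising tensor gives

$$\prod_e(1+c_ex_e)+\lambda_v\prod_e(c_e+x_e),\qquad \lambda_v=e^{-2h_v}. \tag{6}$$

Since $|c+x|<|1+cx|$ for $|x|<1$, this tensor has radius 1. The same is true for every complex $\lambda_v$ with $|\lambda_v|\le1$.

Call a message *interior* if it is proportional to $(1,a)$ with $|a|<1$. For an edge with interior messages $(1,a)$ and $(1,b)$, put

$$\delta_e=\left|\frac{b+\bar a}{1+ab}\right|<1,\qquad \delta=\max_e\delta_e .$$

An Ising message is interior exactly when its cavity field is positive. In that case

$$\frac{1-\delta_e}{1+\delta_e}=\tanh\beta_e\,\tanh H_{v\to w}\,\tanh H_{w\to v}.$$

**Theorem III.1** [Zero-free region]. *Suppose that all tensors have Lee–Yang radius 1 and all messages are interior. The messages need not form a fixed point. Then $\mathcal Z(z)\ne0$ on*

$$\Omega_\delta=\{z\in\mathbb C:\ |z|+\delta\,|1-z|<1\}.$$

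This convex region contains $[0,1)$. No singularity lies on the segment between the BP approximation and the exact network, however poor the approximation is.

### B. Convergence on arbitrary graphs

**Theorem III.2** [Radius above one]. *For each $r>1$ there are a logarithmic cutoff and constants $C,c>0$, depending only on $r$, with the following property. Every network whose tensors have Lee–Yang radius $r$ has a unique interior fixed point. Message passing converges to it from any interior start, and the expansion around it satisfies*

$$|\widehat{\mathcal F}_M-\mathcal F|\le C|E|e^{-cM}.$$

The tensors may be complex, and the degree of the graph is unrestricted. Zero-field ferromagnets lie on the borderline $r=1$, where we obtain an algebraic rate.

**Theorem III.3** [Ferromagnets]. *Consider an Ising network with $0<\beta_e\le B$ and $h_v\ge0$, at a fixed point whose cavity fields are all positive. The power cutoff with $\alpha=(1-\delta)/2$ satisfies, for every $M\ge1$,*

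$$|\widehat{\mathcal F}_M-\mathcal F|\le30\,e^{4B}\,|E|\,M^{-\alpha}.$$

### C. Two limitations

*The weights cannot be dropped from Theorem III.2.* Join two triangles by a bridge. In Eq. (6), take $c_e=0$ on the triangles, $c_e=c\in(0,1)$ on the bridge, and $\lambda_v=\lambda\in(0,1)$. The polynomials have no zeros on the closed unit polydisk, so the radius exceeds one.

The interior fixed point is $(1,0)$ on the triangles and $(1,c)$ on the bridge. With $q=2c/(1+c^2)$,

$$\mathcal Z(z)/Z_{\rm BP}=1+2q(\lambda z)^3+(\lambda z)^6\left[q^2+(1-q^2)z\right].$$

At $z=-1$ this tends to $-2q(1-q)<0$ as $\lambda\uparrow1$. For $\lambda$ near 1 there is thus a zero in $(-1,0)$, and the unweighted expansion diverges.

*Stability of the fixed point is not enough.* The tensor $(1,0)^{\otimes2d}+\frac12(0,1)^{\otimes2d}$ on $\mathbb Z^d$ has the attracting fixed point $(0,1)$, which is not interior. Every finite loop vanishes there. Any cutoff returns the free-energy density $\log2$, whereas the true value is $0$.

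## IV. The magnetized fixed point on the lattice

Throughout this section $d\ge2$, and the Ising field is zero.

### A. Intuition: going around the critical point

Let $\nu_s$ and $\chi_s$ be the components of $u_s$ parallel and perpendicular to the magnetized message, in the plane spanned by $u_\pm$. The message lies strictly between $u_+$ and $u_-$, closer to $u_+$. Hence $\nu_+>\nu_->0$ and $\chi_+\chi_-<0$. Inserting $K_z$ gives each edge the spin weight

$$\omega_z(s,s')=\nu_s\nu_{s'}+z\chi_s\chi_{s'}=ze^{\beta ss'}+(1-z)\nu_s\nu_{s'}. \tag{7}$$

For $x\in[0,1]$ this weight is positive. It defines an Ising model whose coupling $\beta(x)$ and field $h(x)$ satisfy

$$e^{4\beta(x)}=\frac{\omega_x(+,+)\,\omega_x(-,-)}{\omega_x(+,-)^2},\qquad e^{2h(x)/d}=1+(1-x)\frac{\nu_+^2-\nu_-^2}{\omega_x(-,-)}. \tag{8}$$

So $\beta(x)$ increases from $0$ to $\beta$, while $h(x)$ is positive and of order $1-x$. The spurious magnetization acts as a field that is switched off only at the end of the path. By contrast, the path from the symmetric fixed point stays at $h=0$, and it crosses the critical point whenever $\beta>\beta_c$.

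Loop decay is of no help here. On the square lattice, a simple cycle at the magnetized fixed point has weight $(e^{4\beta}-1)^{-|l|}$ [1]. For $\beta\le\beta_c$ its decay rate is below $\log5$, whereas Ref. [1] requires a rate above $\log6+\frac12$.

### B. All temperatures

**Theorem IV.1** [Convergence wherever the fixed point exists]. *Let $\beta>\beta_{\rm BP}$. Expand the Ising network on $\mathbb Z^d$ around the magnetized fixed point, using the power cutoff with $\alpha=(1-\delta)/2$.*

*(i) The error in the free-energy density is at most $30d\,e^{4\beta}M^{-\alpha}$.*

*(ii) For every function $O$ of finitely many spins, $\widehat g_M$ converges to the expectation of $O$ in the plus state.*

*(iii) For $d=2$, $\beta=\beta_c$ and $O=s_0$, we have $|\widehat g_M|\le CM^{-\alpha/15}$.*

In case (iii), BP predicts a magnetization of about $0.85$. The weighted corrections remove all of it.

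### C. The confusion regime and nearby quantum states

Fix any bond dimension $D\ge2$ and vectors $u_\pm\in(0,\infty)^D$ with $u_s\cdot u_{s'}=e^{\beta ss'}$. Let $T^0=u_+^{\otimes2d}+u_-^{\otimes2d}$, and let $\mu^0$ be its magnetized message.

**Theorem IV.2** [Exponential convergence in the confusion regime]. *Let $\beta_{\rm BP}<\beta<\beta_c$. There are a logarithmic cutoff and constants $\varepsilon,C,c>0$, depending only on $d$ and $u_\pm$, such that the following holds on every torus. Suppose that the complex tensors $T_v$ are entrywise within $\varepsilon$ of $T^0$, and that a fixed point has all messages entrywise within $\varepsilon$ of $\mu^0$. Then*

$$|\widehat{\mathcal F}_M-\mathcal F|\le CNe^{-cM},\qquad |\widehat g_M-\mathcal Z^A/\mathcal Z|\le C^{|A|}e^{-cM}.$$

*Here $\mathcal Z^A$ replaces the tensors on a nonempty set $A$ by any tensors with entries of modulus at most 1. If the $T_v$ are close enough to $T^0$, uniformly in the size of the torus, such a fixed point exists and is attracting.*

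The norm network of the PEPS $\sum_s e^{\frac\beta2\sum s_vs_w}|s\rangle$ has the form $T^0$, with $u_s$ the tensor square of a positive vector. The theorem therefore covers every PEPS whose tensors are sufficiently close to those of this state.

It also covers the purified Gibbs state of the transverse-field Ising model, at any fixed number $k$ of Trotter steps and sufficiently weak transverse field. At zero transverse field that network has the form $T^0$, with $u_s$ a $2k$-fold tensor power.

### D. Convergence without weights

**Theorem IV.3** [The unmodified series]. *There is $\beta_1\in(\beta_{\rm BP},\beta_c)$ such that the following holds for $\beta_{\rm BP}<\beta<\beta_1$. Around the magnetized fixed point of the Ising network on $\mathbb Z^d$, the sharply truncated expansions of the free-energy density and of the magnetization converge exponentially to their exact values.*

In this window the zeroth-order magnetization is positive, and the full series sums to zero.

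## V. Discussions

Loop decay guarantees analyticity in a disk around $z=0$ that contains $z=1$. To recover the exact answer it suffices to control a region around the segment $[0,1]$. By Eq. (1), the point $x$ on this segment describes a network in which each bond is kept with weight $x$ and replaced by its messages with weight $1-x$. What matters about a fixed point is then whether this family meets a phase transition on its way to $x=1$. For the Ising ferromagnet, the magnetized fixed point passes that test at every temperature.

Several questions remain open.

- The window in Theorem IV.3 is small. We do not know whether the unweighted series converges throughout the confusion regime.
- The exponents in Theorems III.3 and IV.1 are not optimized.
- Beyond bond dimension two our results are perturbative. They do not reach the ground-state transition studied in Ref. [1].
- We have treated the expansion ordered by cluster weight. The cumulant and region expansions used in the numerics of Ref. [1] group the terms differently and need a separate argument.

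---

# Supplementary Material

## S1. Soft cutoffs

For a series $Q(w)=\sum_nQ_nw^n$, let $\sigma_MQ=\sum_n(1-n/M)_+Q_n$ be its Cesàro mean. The coefficient of $w^n$ in $g\circ\psi$ is $\sum_mg_m\Pr(S_m=n)$. Hence

$$\widehat g_M=\sum_n\min\{1,(2-n/M)_+\}\,(g\circ\psi)_n=(2\sigma_{2M}-\sigma_M)(g\circ\psi). \tag{S1}$$

Write $U_\eta$ for the open $\eta$-neighborhood of $[0,1]$ in $\mathbb C$.

**Lemma S1.1.** *For each $\eta>0$ there are a logarithmic cutoff and constants $C,c>0$ with the following properties.*

*(i) If $g$ is analytic on $U_\eta$ and $|g|\le K$ there, then $|\widehat g_M-g(1)|\le CKe^{-cM}$.*

*(ii) If $\mathcal Z(z)\neq0$ on $U_{2\eta}$, then $|\widehat{\mathcal F}_M-\mathcal F|\le C|E|e^{-cM}$.*

*Proof.* Take $p=1-e^{-2/\eta}$ and $R=(1+p)/(2p)>1$. For $|w|\le R$, the number $1-pw$ has modulus in $[(1-p)/2,2]$ and positive real part. So $\psi(w)$ lies within $\frac\eta2\sqrt{\log^22+\pi^2/4}<\eta$ of $[0,1]$. Cauchy's estimate gives $|(g\circ\psi)_n|\le KR^{-n}$. The multiplier in Eq. (S1) equals 1 for $n\le M$, and $\psi(1)=1$. This proves (i).

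For (ii), $\mathcal Z$ has at most $|E|$ zeros, so $|\mathcal F'|\le|E|/\eta$ on $U_\eta$. Apply (i) to $\mathcal F(z)-\mathcal F(0)$. ∎

**Lemma S1.2.** *If $Q$ is analytic in the unit disk, has real coefficients and satisfies $\operatorname{Re}Q\ge0$, then $0\le\sigma_MQ\le5\,Q(1-1/M)$.*

*Proof.* Put $\rho=1-1/M$. By the Herglotz representation, $\sigma_MQ$ and $Q(\rho)$ are the integrals, against one positive measure, of

$$F_M(\theta)=\frac{\sin^2(M\theta/2)}{M\sin^2(\theta/2)},\qquad P_\rho(\theta)=\frac{1-\rho^2}{(1-\rho)^2+4\rho\sin^2(\theta/2)}.$$

We have $0\le F_M\le\min\{M,\,1/(M\sin^2(\theta/2))\}$. Therefore

$$F_M\le\frac{5/M}{M^{-2}+4\sin^2(\theta/2)}\le5P_\rho .\qquad∎$$

**Lemma S1.3.** *For $\alpha=(1-\delta)/2$, the map $\psi_\alpha$ sends $\{|w|\le1,\ w\ne1\}$ into $\Omega_\delta$.*

*Proof.* Squaring $|1-u|<1-\delta|u|$ shows that, for $u\neq0$,

$$1-u\in\Omega_\delta\iff(1-\delta^2)|u|<2(\cos\arg u-\delta). \tag{S2}$$

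Squaring is reversible because the right-hand inequality forces $\delta|u|<1$.

Let $u=(1-w)^\alpha$ and $\varphi=\arg(1-w)$. Then $|\varphi|<\pi/2$, $\arg u=\alpha\varphi$ and $|u|\le(2\cos\varphi)^\alpha$. Since $2^\alpha(1+\delta)\le(1+\alpha)(2-2\alpha)<2$, it suffices to show

$$1-\cos\alpha\varphi\le(1-\delta)(1-\cos^\alpha\varphi).$$

The left side is at most $\alpha^2\varphi^2/2$. By Bernoulli's inequality, the right side is at least $2\alpha^2(1-\cos\varphi)\ge8\alpha^2\varphi^2/\pi^2$. ∎

## S2. Lee–Yang networks

We recall Asano contraction [10,11]. Suppose that $A_{00}+A_{10}x+A_{01}y+A_{11}xy$ is nonzero for $|x|<r_1$ and $|y|<r_2$, where $r_1r_2>1$. Setting $(x,y)=(r_1t,r_2t)$ gives a polynomial of degree at most two with no zeros in the unit disk. Thus $A_{00}\ne0$ and $|A_{11}|r_1r_2\le|A_{00}|$, so $A_{00}+A_{11}\ne0$.

Applying this one bond at a time shows that a network has nonzero contraction if the radii of the two legs on every bond have product above one.

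**Proof of Theorem III.1.** Treat $K_z$ as a tensor with two legs. On an edge with messages $(1,a)$ and $(1,b)$, its polynomial is

$$k(x,y)=z(1+xy)+(1-z)\frac{(1+bx)(1+ay)}{1+ab}.$$

Introduce the disk automorphisms

$$X(x)=\frac{x-a}{1-\bar ax},\qquad Y(y)=\frac{y+\bar a}{1+ay}.$$

They satisfy

$$1+X(x)Y(y)=\frac{(1-|a|^2)(1+xy)}{(1-\bar ax)(1+ay)}.$$

Using this identity at $y$ and at $b$ gives

$$k(x,y)=\frac{(1-\bar ax)(1+ay)}{1-|a|^2}\Big[1+X(x)\big(zY(y)+(1-z)Y(b)\big)\Big]. \tag{S3}$$

For $|x|,|y|\le1$ we have $|X(x)|,|Y(y)|\le1$, and $|Y(b)|=\delta_e$. So for $z\in\Omega_\delta$, $k$ has no zeros on the closed unit bidisk. By compactness, $K_z$ has Lee–Yang radius above one.

Every bond in the network for $\mathcal Z(z)$ joins some $T_v$ to some $K_z$. Asano contraction gives $\mathcal Z(z)\neq0$. ∎

**Proof of Theorem III.2.** Contract all legs of $T_v$ but one with messages $(1,a)$, $|a|<r$. The result $A_0+A_1x$ has no zeros in $|x|<r$, so $A_0\ne0$ and $|A_1/A_0|\le1/r$. The message update therefore maps the polydisk of radius $r$ holomorphically into the closed polydisk of radius $1/r$.

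By the Earle–Hamilton theorem, a holomorphic map of a bounded domain into a compact subset of itself has a unique fixed point, which attracts every orbit. This proves the claims about the fixed point.

Put $\rho=2r/(1+r^2)<1$. When $|a|,|b|,|x|,|y|\le1/r$, the numbers $X(x)$, $Y(y)$ and $Y(b)$ have modulus at most $\rho$. By Eq. (S3), $K_z$ has radius above $1/r$ whenever

$$|z|+|1-z|<\rho^{-2}.$$

So $\mathcal Z(z)\ne0$ on this ellipse, which is a neighborhood of $[0,1]$ depending only on $r$. Apply Lemma S1.1(ii). ∎

**Proof of Theorem III.3.** Normalize each message to be a convex combination of $u_+$ and $u_-$. All inner products among messages and $u_\pm$ on an edge then lie in $[e^{-B},e^B]$. Inserting $K_z$ thus multiplies the spin weight $e^{\beta_ess'}$ by $z+(1-z)y$, for some $y=y_e(s,s')\in[e^{-4B},e^{4B}]$.

Set $\Phi(z)=|E|^{-1}\log[\mathcal Z(z)/\mathcal Z(1)]$. By Theorem III.1 it is analytic on $\Omega_\delta$, and we take it real on $[0,1)$. We have $|z+(1-z)y|\le\exp(e^{4B}|1-z|)$, and $x+(1-x)y\ge y^{1-x}$ for $0\le x<1$. These give

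$$\operatorname{Re}\Phi(z)\le e^{4B}|1-z|,\qquad \Phi(x)\ge-4B(1-x).$$

Let $u(w)=(1-w)^\alpha$. As $\alpha\le1/2$, we have $|u|\le\sqrt2\operatorname{Re}u$ in the unit disk. By Lemma S1.3, the function

$$Q=\sqrt2\,e^{4B}u-\Phi\circ\psi_\alpha$$

is analytic there, with real coefficients and nonnegative real part. Lemma S1.2 gives

$$0\le\sigma_Mu\le5M^{-\alpha},\qquad 0\le\sigma_MQ\le5(\sqrt2e^{4B}+4B)M^{-\alpha}.$$

Since $4B\le e^{4B-1}$, it follows that $|\sigma_M(\Phi\circ\psi_\alpha)|\le10e^{4B}M^{-\alpha}$. By Eq. (S1), $|\widehat\Phi_M|\le30e^{4B}M^{-\alpha}$. Finally, $|E|\,\widehat\Phi_M=\mathcal F-\widehat{\mathcal F}_M$. ∎

## S3. Local observables at all temperatures

We use the following facts about the Ising ferromagnet on $\mathbb Z^d$, $d\ge2$.

- The Gibbs state is unique for $h>0$. For $h\ge0$, the magnetization of the plus state is increasing in $\beta$ and $h$. Every Gibbs state is stochastically dominated by the plus state [18].
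- The spontaneous magnetization $m^*(\beta)$ is continuous in $\beta$, including at $\beta_c$ [19].
- For $d=2$, the magnetization at $(\beta_c,h)$ is $O(h^{1/15})$ as $h\downarrow0$ [20].

**Proof of Theorem IV.1.** Part (i) follows from Theorem III.3 on tori of growing size.

For (ii), let $\mathbb P_x$ be the unique Gibbs state at $(\beta(x),h(x))$, for $0<x<1$. Any limit point as $x\uparrow1$ is a translation-invariant Gibbs state at $(\beta,0)$, so the plus state dominates it. Its magnetization is at least $\lim m^*(\beta(x))=m^*(\beta)$. Two stochastically ordered measures with equal one-site marginals coincide. Hence $\mathbb P_x$ converges to the plus state.

Fix a finite set $A$ and a site $y\notin A$. On the torus of side $L$, define a ratio of restricted spin sums,

$$R_L(z)=\frac{\mathcal Z(z;\ s|_A\equiv+,\ s_y=-)}{\mathcal Z(z;\ s|_A\equiv+,\ s_y=+)}.$$

Apply Theorem III.1 with the messages unchanged, $\lambda_v=0$ on $A$, and any $|\lambda_y|\le1$ in Eq. (6). It shows that on $\Omega_\delta$ the denominator is nonzero and $1+\lambda_yR_L\ne0$. Thus $|R_L|<1$.

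On $(0,1)$, $R_L$ converges to the corresponding ratio of $\mathbb P_x$-probabilities. By Vitali's theorem it converges locally uniformly on $\Omega_\delta$ to an analytic function $R$ with $|R|\le1$. Since $R\ge0$ on $(0,1)$, the maximum principle gives $R\ne-1$ everywhere.

As $x\uparrow1$, $R(x)$ tends to the plus-state ratio $R_*\in[0,1]$. By Eq. (S2), $\Omega_\delta$ contains a small sector at 1 of any half-angle below $\arccos\delta$. Lindelöf's theorem for bounded analytic functions gives $R\to R_*$ in each such sector.

The image of $\psi_\alpha$ lies in the sector of half-angle $\alpha\pi/2$, and $\cos(\alpha\pi/2)\ge1-\alpha>\delta$. Together with Lemma S1.3, this shows that $(1+R\circ\psi_\alpha)^{-1}$ is continuous on the closed unit disk.

Now let $O$ be the indicator that all spins in a finite set are $+$. Pinning these spins one at a time writes $g$ as a product of factors $(1+R)^{-1}$. So $g\circ\psi_\alpha$ is continuous on the closed disk, and its value at 1 is the plus-state expectation. Fejér's theorem and Eq. (S1) give the convergence of $\widehat g_M$. These indicators span all local functions, which proves (ii).

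For (iii), take $A=\emptyset$ and $y=0$. Then $g=(1-R)/(1+R)$ has nonnegative real part. Since $\beta(x)\le\beta_c$ and $h(x)=O(1-x)$, we have $0\le g(x)\le C(1-x)^{1/15}$. Apply Lemma S1.2 to $g\circ\psi_\alpha$, using $\psi_\alpha(1-1/M)=1-M^{-\alpha}$, and conclude with Eq. (S1). ∎

## S4. The confusion regime

We prove Theorem IV.2 by comparing the network at complex $z$ with a positive one.

### S4.1. The reference network

For $x\in[0,1]$, absorb the matrices $K_x$ built from $\mu^0$ into the $d$ forward legs of $T^0$. Call the result $S^0$. The vectors $u_s$ and $K_xu_s$ have positive entries, so the entries of $S^0$ are bounded below, uniformly in $x$.

Form $S_v$ in the same way from $T_v$ and the actual matrices $K_z$. Given $\varepsilon_1>0$, we can choose $\varepsilon$ and $\eta$ so that, for every $z\in U_{2\eta}$ and its nearest point $x\in[0,1]$,

$$|S_v/S^0-1|\le\varepsilon_1\quad\text{entrywise}. \tag{S4}$$

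For $\Lambda\subseteq V$, let $\xi$ assign indices to the edges leaving $\Lambda$. Write $Z_\Lambda(\xi)$ and $Z^0_\Lambda(\xi)$ for the contractions of $S$ and $S^0$ on $\Lambda$, and put $Q_\Lambda=Z_\Lambda/Z^0_\Lambda$. The reference weights define a probability law $\mathbb P_\xi$ on the indices inside $\Lambda$.

### S4.2. Mixing

Fix a radius $\ell$ and put $n=2d(2\ell+1)^d$. For $v\in\Lambda$, let $B$ be the set of sites of $\Lambda$ within distance $\ell$ of $v$. Let $\tau$ list the indices on the edges between $B$ and $\Lambda\setminus B$. Both $|B|$ and the number of these edges are at most $n$.

**Lemma S4.1.** *There is a radius $\ell$, independent of $x$, $\Lambda$ and the torus, with the following property. If $\xi$ and $\xi'$ differ only on one edge at $v$, the laws of $\tau$ under $\mathbb P_\xi$ and $\mathbb P_{\xi'}$ are within $1/(16n)$ in total variation.*

*Proof.* Restore the spin that is summed over in each $S^0$. The spins on $\Lambda$ form a ferromagnet with coupling $\beta(x)\le\beta$ and some real fields. Given the spins, the indices are independent, and each depends only on the spins at the ends of its edge.

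Changing $\xi$ to $\xi'$ alters only the field at $v$. Both spin laws are therefore mixtures of the same two laws, conditioned on $s_v=+$ and $s_v=-$. Coupling these monotonically bounds the total variation distance by

$$\sum_y\tfrac12\big(\mathbb E[s_y\mid s_v=+]-\mathbb E[s_y\mid s_v=-]\big).$$

Here $y$ runs over the at most $2n$ endpoints of the edges of $\tau$, all at distance at least $\ell$ from $v$.

The Ding–Song–Sun inequality [15, Theorem 1.1] states that, in a ferromagnet with arbitrary fields, the influence of pinning spins to $+$ rather than $-$ is largest when the fields vanish. So each term is at most the zero-field correlation $\langle s_vs_y\rangle$ on $\Lambda$. By Griffiths' inequality, this is at most its value on the whole torus at coupling $\beta$.

For $\beta<\beta_c$, correlations on $\mathbb Z^d$ decay exponentially [21]. The Simon–Lieb inequality [22] transfers this decay to tori, uniformly in their size. The sum is thus at most $2nCe^{-c\ell}$, which is below $1/(16n)$ for large $\ell$. ∎

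### S4.3. Absence of zeros

Put $\kappa=1/(8n)$. Choose $\varepsilon_1$ so that $\varepsilon_2:=(1+\varepsilon_1)^n-1\le\kappa/16$.

**Lemma S4.2.** *For all $\Lambda$ and $\xi$ we have $Q_\Lambda(\xi)\ne0$. If $\xi$ and $\xi'$ differ on one edge, then $|Q_\Lambda(\xi)/Q_\Lambda(\xi')-1|\le\kappa$.*

*Proof.* We use induction on $|\Lambda|$, starting from $Q_\emptyset=1$. Take $v\in\Lambda$ at the changed edge, or anywhere if there is none. With $B$ and $\tau$ as above,

$$Q_\Lambda(\xi)=\mathbb E_\xi\big[Q_B(\xi,\tau)\,Q_{\Lambda\setminus B}(\xi,\tau)\big].$$

Equation (S4) gives $|Q_B-1|\le\varepsilon_2$. Let $Q_*$ be the value of $Q_{\Lambda\setminus B}$ at any one $\tau$. By induction, $Q_*\ne0$ and

$$Q_{\Lambda\setminus B}(\xi,\tau)=Q_*\,(1+\vartheta(\tau)),\qquad|\vartheta|\le(1+\kappa)^n-1<\tfrac14 .$$

Consequently,

$$\big|Q_\Lambda(\xi)/Q_*-1-\mathbb E_\xi\vartheta\big|\le2\varepsilon_2,\qquad|Q_\Lambda(\xi)|\ge\tfrac12|Q_*|. \tag{S5}$$

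The changed edge does not touch $\Lambda\setminus B$, so $Q_*$ and $\vartheta$ are the same for $\xi$ and $\xi'$. Lemma S4.1 gives $|\mathbb E_\xi\vartheta-\mathbb E_{\xi'}\vartheta|\le\kappa/4$. Hence

$$|Q_\Lambda(\xi)/Q_\Lambda(\xi')-1|\le2(\kappa/4+4\varepsilon_2)\le\kappa.\qquad∎$$

### S4.4. Proof of Theorem IV.2

Taking $\Lambda=V$ shows that $\mathcal Z(z)\ne0$ on $U_{2\eta}$. Lemma S1.1(ii) gives the free-energy bound.

The derivation of Eq. (S5) also applies when $B$ is a single site. Removing the sites of $A$ one at a time gives $|Q_{V\setminus A}(\tau)|\le2^{|A|}|Q_V|$ for every boundary assignment $\tau$. With $K_z$ absorbed, each inserted tensor is bounded entrywise by a constant times $S^0$. Therefore

$$|\mathcal Z^A(z)|\le C^{|A|}\sum_\tau Z^0_A(\tau)\,Z^0_{V\setminus A}(\tau)\,|Q_{V\setminus A}(\tau)|\le(2C)^{|A|}|\mathcal Z(z)|.$$

Lemma S1.1(i) gives the bound for observables.

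It remains to construct the fixed point. Normalize each message by the sum of its entries. The update for $T^0$ sees an incoming message only through

$$J=\tfrac12\log\frac{u_+\cdot\mu}{u_-\cdot\mu},$$

and the outgoing message has $J'=\operatorname{artanh}(\tanh\beta\,\tanh\sum J)$.

Linearize at $\mu^0$, and denote variations by dots. The update multiplies $\max|\dot J|$ by at most the slope of the right side of Eq. (5), which is below one by concavity. It also gives $\max\|\dot\mu'\|\le C\max|\dot J|$. So it is a contraction in the norm $\max|\dot J|+\varepsilon_0\max\|\dot\mu\|$, for small $\varepsilon_0$.

The update is local and smooth in the tensors and messages. The contraction principle therefore gives a nearby attracting fixed point for all nearby tensors, uniformly in the size of the torus. ∎

## S5. The unmodified series

At $\beta_{\rm BP}$, $\mathcal Z(z)$ is a zero-field Ising partition function with edge weights proportional to $1+zss'/(2d-1)$. We need a zero-free disk in the edge parameter of radius strictly above $1/(2d-1)$, and it must survive small complex fields.

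### S5.1. Admissible walks

Call a nonempty walk *two-way* if it crosses each of its edges in both directions. Call a walk *admissible* if none of its consecutive subwalks is two-way. Admissible walks never backtrack, and their reversals are admissible.

On a torus of side at least three, let $a$ and $b$ be the circuits around two edge-disjoint plaquettes at a common corner. The walks $aba^{-1}b^{-1}$ and $bab^{-1}a^{-1}$ have length 16, do not backtrack, and are two-way. They begin with different edges.

So after any step, at least one of the $(2d-1)^{16}$ non-backtracking continuations of length 16 is forbidden. The number of admissible walks of length $k$ from a vertex is therefore at most $C_d\Gamma^k$, where

$$\Gamma=\big[(2d-1)^{16}-1\big]^{1/16}<2d-1 .$$

### S5.2. Complex correlations

**Lemma S5.1.** *For each $0<t<1/\Gamma$ there are $b,K>0$, independent of the torus, with the following property. For complex $|t_e|\le t$ and $|b_v|\le b$, the spin weight*

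$$\prod_{e=vw}(1+t_es_vs_w)\prod_v(1+b_vs_v)$$

*has nonzero sum, and its magnetization satisfies $|\langle s_v\rangle|\le bK$.*

*Proof.* Choose $\theta>0$ with $t\Gamma(1+\theta)^{2d}<1$. For an edge set $F$, define

$$\mathcal G_F(v,y)=\sum_{\gamma:\,v\to y}t^{|\gamma|}\prod_{i=0}^{|\gamma|}(1+\theta)^{\deg_F\gamma_i},\qquad\Sigma_F(v)=\sum_y\mathcal G_F(v,y).$$

The first sum is over admissible walks in $F$, including walks of length zero. The function $\mathcal G_F$ is symmetric, and $\mathcal G_F(v,v)\ge1$. The walk count gives a uniform bound $\Sigma_F\le K$.

Let $e=vv'\in F$, put $F'=F\setminus\{e\}$, and put $\varrho=t\,\mathcal G_{F'}(v,v')$. Consider two families of walks from $v$ to $y$, whose segments in $F'$ are admissible.

1. Walk from $v$ to $v'$ in $F'$ and return along $e$. Do this any number of times, possibly zero. Then walk from $v$ to $y$ in $F'$.
2. Cross $e$ from $v$ to $v'$. Then, any number of times, walk back to $v$ in $F'$ and cross $e$ again. Finally walk from $v'$ to $y$ in $F'$.

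Each of these walks uses $e$ in at most one direction. A two-way subwalk would have to avoid $e$ and so lie inside one segment. Hence all these walks are admissible.

The families are disjoint, and the crossings of $e$ determine the segments. The initial visit to $v$ gains a factor $1+\theta$ on passing from $F'$ to $F$. Summing the geometric series shows that $\varrho<1$ and

$$\mathcal G_F(v,y)\ge\frac{1+\theta}{1-\varrho}\big[\mathcal G_{F'}(v,y)+t\,\mathcal G_{F'}(v',y)\big]. \tag{S6}$$

In particular, taking $y=v$ gives $1-\varrho\ge1/K$.

Choose $b$ with $tb^2K^3\le\theta/(1+\theta)$. Let $Z_F$ and $\langle\cdot\rangle_F$ refer to the model with only the edges in $F$. We prove by induction on $|F|$ that $Z_F\ne0$ and

$$|\langle s_v\rangle_F|\le b\,\Sigma_F(v),\qquad|\langle s_vs_y\rangle_F|\le\mathcal G_F(v,y)+b^2K\,\Sigma_F(v). \tag{S7}$$

First, $Z_\emptyset=2^N$. If $e=vv'\in F$, then $Z_F/Z_{F'}=1+t_e\langle s_vs_{v'}\rangle_{F'}$. By induction,

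$$|Z_F/Z_{F'}|\ge1-\varrho-tb^2K^2\ge\frac{1-\varrho}{1+\theta}>0 .$$

Next suppose that $v$ lies on some edge $e=vv'$ of $F$. For $O=1$ or $O=s_y$,

$$\langle s_vO\rangle_F=\frac{\langle s_vO\rangle_{F'}+t_e\langle s_{v'}O\rangle_{F'}}{Z_F/Z_{F'}} .$$

Bound the numerator by induction. Equation (S6) and its sum over $y$ then give both bounds in Eq. (S7) at $v$.

Finally suppose that $v$ is isolated in $F$. Then $\langle s_v\rangle_F=b_v$, so the first bound now holds at every vertex. For $y\ne v$ it follows that $|\langle s_vs_y\rangle_F|=|b_v\langle s_y\rangle_F|\le b^2K$. For $y=v$ the correlation is $1\le\mathcal G_F(v,v)$. This completes the induction, including the base case. ∎

### S5.3. Proof of Theorem IV.3

Choose $R>1$ and $t$ with $R/(2d-1)<t<1/\Gamma$. As $\beta\downarrow\beta_{\rm BP}$, the cavity field tends to zero. Uniformly on $|z|\le R$, therefore,

$$\omega_z(s,s')\longrightarrow\cosh\beta_{\rm BP}\Big(1+\frac{z\,ss'}{2d-1}\Big),$$

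and the limit is bounded away from zero. For $\beta$ near $\beta_{\rm BP}$ we can thus write

$$\omega_z(s,s')\propto(1+t'ss')(1+b's)(1+b's'),$$

with a nonzero prefactor, where

$$\frac{1+b'}{1-b'}=\sqrt{\frac{\omega_z(+,+)}{\omega_z(-,-)}},\qquad\frac{1+t'}{1-t'}=\frac{1-b'}{1+b'}\cdot\frac{\omega_z(+,+)}{\omega_z(+,-)} .$$

The square root is taken near 1. Then $b'\to0$ and $t'\to z/(2d-1)$ uniformly. At each vertex, the $2d$ factors $1+b's_v$ combine into a nonzero multiple of $1+b_vs_v$, with $b_v=\tanh(2d\operatorname{artanh}b')\to0$.

Hence there is $\beta_1\in(\beta_{\rm BP},\beta_c)$ such that Lemma S5.1 applies for all $\beta\in(\beta_{\rm BP},\beta_1)$ and $|z|\le R$. On this disk, $\mathcal Z(z)$ has no zeros and the magnetization $g(z)$ is bounded by $bK$.

Factoring $\mathcal Z(z)$ over its at most $dN$ zeros bounds the $m$th coefficient of $\mathcal F/N$ by $dR^{-m}/m$. Cauchy's estimate gives $|g_m|\le bKR^{-m}$. Both Taylor series therefore converge exponentially at $z=1$, uniformly in the size of the torus.

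Their sums are the exact free energy per site and the exact magnetization, which vanishes by spin-flip symmetry. Letting the torus grow completes the proof. ∎
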